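\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\nmar}{\overline{\mathrm{mar}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cP}{\mathcal{P}}

\title{The Edges of AdaBoost Quantize Its Margins\\ but Do Not Determine Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of AdaBoost, or equivalently its training losses, determine the limiting margin of the support vectors. We ask what they say about the other training examples. Suppose that the edges approach a periodic sequence with an asymptotic expansion in decaying exponentials, as they do whenever a cycle is approached at a geometric rate. We prove that every normalized margin then converges, and that its limit is the minimum margin plus a finite sum of decay rates of the edges. Nothing is assumed about the hypotheses or the weights. Such a loss curve therefore allows only finitely many margin values, whatever the training set. However, it need not determine which values occur or how often. For every $\epsilon>0$ we construct one sequence of classifiers that Optimal AdaBoost produces exactly, and without ties, on training sets whose limiting margin distributions come within $\epsilon$ of every distribution on $[1/3,1]$.
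\end{abstract}

\section{Introduction}

The margins explanation of AdaBoost \cite{FS,SFBL} bounds the generalization error through the distribution of margins on the training set, and later work argues that the whole distribution matters more than its minimum \cite{RS,GZ}. Exact results about the algorithm mostly concern the minimum. They express it through the \emph{edges} of the weak hypotheses \cite{RW,RDS,RSD}. Snedeker \cite{Sn} derives such a formula from the information content of the weights, and remarks that the method gives no corresponding identity for the examples that are not support vectors. This suggests an inverse problem in the spirit of Kac \cite{Kac}, which we have not found in the literature. \emph{How much of the limiting margin distribution can be read from the edges alone?}

We answer with two theorems. Theorem~\ref{thm:quant} gives the missing identity: the limits of the edges fix the minimum margin, and the rates at which they are approached generate all the other margins. It also proves that the margins converge, under a condition on the edges only. Earlier convergence results place conditions on the weight dynamics, such as cycling \cite{RDS} or the eventual absence of ties \cite{BO}. Theorem~\ref{thm:iso} shows that the identity cannot be upgraded to a formula for the margin distribution. A training set made entirely of support vectors of margin $1/3$ can produce the same classifier, at every iteration, as one in which $99\%$ of the examples have limiting margin $1$.

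\section{Preliminaries}

Let $S=((x_i,y_i))_{i=1}^n$ be a training set, with repetitions allowed and labels $y_i\in\{\pm1\}$, and let $\mathcal H$ be a set of $\{\pm1\}$-valued hypotheses. The \textbf{weight vector} starts at $\vec w_0=\langle 1/n\rangle_{i=1}^n$. At iteration $t$ AdaBoost selects $h_t\in\mathcal H$, with \textbf{mistake dichotomy} $\eta_t=\langle y_ih_t(x_i)\rangle_{i=1}^n$ and \textbf{edge} $r_t=\vec w_t\cdot\eta_t$, and sets
\[
\alpha_t=\frac12\log\frac{1+r_t}{1-r_t},\qquad
w_{t+1,i}=\frac{w_{t,i}e^{-\eta_{t,i}\alpha_t}}{\sqrt{1-r_t^2}}=\frac{w_{t,i}}{1+\eta_{t,i}r_t}.
\]
A \textbf{run} is any infinite sequence of such iterations with $0<r_t<1$. \textbf{Optimal AdaBoost} always selects a hypothesis of largest edge, that is, of smallest weighted \textbf{error} $(1-r_t)/2$.

The \textbf{combined classifier} is $F_t=\sum_{s\le t}\alpha_sh_s$. The \textbf{margin} of example $i$ is $\mar_{t,i}=y_iF_t(x_i)$, and its \textbf{normalized margin} is $\nmar_{t,i}=\mar_{t,i}/A_t$, where $A_t=\sum_{s\le t}\alpha_s$. When the normalized margins converge, the empirical distribution of their $n$ limits is the \textbf{limiting margin distribution}, and the examples with the least limit are the \textbf{support vectors}.

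Iterating the update gives the \textbf{information content} of a weight, the starting point of \cite{Sn}:
\begin{equation}\label{eq:info}
-\log w_{t+1,i}=\log n+\mar_{t,i}+\frac12\sum_{s=0}^t\log(1-r_s^2).
\end{equation}
Since the weights sum to $1$, the training loss $\frac1n\sum_ie^{-\mar_{t,i}}$ equals $\prod_{s\le t}\sqrt{1-r_s^2}$. The edge sequence and the loss curve are thus the same data.

We do not use the general convergence statement of \cite{Sn}. Its proof compares margins a fixed number of iterations apart, which does not by itself establish convergence.

\section{Formal Results}

We begin with the class of edge sequences to which the identity applies.

\begin{definition}\label{def:settle}
Let $\Omega$ be a finitely generated group of complex numbers of modulus $1$. Let $\mathcal T$ be the ring of complex linear combinations of the sequences $k^d\omega^k$, with integers $d\ge0$ and $\omega\in\Omega$. A sequence $u(k)$ is \textbf{expandable} if there are $c_\gamma\in\mathcal T$ for $\gamma\in\mathbb R$, only finitely many of them nonzero below any bound, such that
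\[
u(k)=\sum_{\gamma\le C}c_\gamma(k)e^{-\gamma k}+O(e^{-Ck})\qquad\text{for every }C.
\]
The numbers $\gamma$ with $c_\gamma\neq0$ are its \textbf{exponents}.

The edges \textbf{settle} if, for some $\Omega$, some period $P$ and some $\rho_0,\dots,\rho_{P-1}\in(0,1)$, each sequence $k\mapsto r_{kP+p}-\rho_p$ is expandable with only positive exponents. In that case put
\[
a=\frac12\sum_{p=0}^{P-1}\log\frac{1+\rho_p}{1-\rho_p},\qquad
\theta=-\frac1{2a}\sum_{p=0}^{P-1}\log(1-\rho_p^2).
\]
The \textbf{decay rates} of the edges are the numbers $\gamma/a$, where $\gamma$ is an exponent of one of these $P$ sequences.
\end{definition}

A decay rate $\kappa$ is a transient of size about $e^{-\kappa A_t}$ in the edges. The number $\theta$ is the expression found by Rudin, Daubechies and Schapire \cite{RDS} for the minimum margin of a cycle. The next proposition is a classical expansion of Poincar\'e--Dulac type, and we include the proof.

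\begin{proposition}\label{prop:cycle}
Suppose that $\eta_{t+P}=\eta_t$ for all large $t$, and that $r_{kP+p}=\rho_p+O(q^k)$ for each $p$, with $q,\rho_p\in(0,1)$. Then the edges settle.
\end{proposition}

\begin{proof}
The update gives $w_{kP,i}=C_i\pi_i^k(1+O(q^k))$ for constants $C_i,\pi_i>0$, and $\pi_i\le1$ because the weights are bounded. After enlarging $q$, there is therefore a vector $\vec w^*$ with $\xi_k=\vec w_{kP}-\vec w^*=O(q^k)$. One period of updates is a rational map, regular at $\vec w^*$. Hence for large $k$ we have $\xi_{k+1}=J\xi_k+Q(\xi_k)$, where $J$ is a matrix and $Q(\xi)=O(|\xi|^2)$ is analytic.

By an exponential polynomial we mean a finite linear combination of sequences $k^d\lambda^k$, with $\lambda$ in the group generated by the nonzero eigenvalues of $J$. Suppose that $\xi_k$ is an exponential polynomial up to $O(\epsilon^k)$, where $\epsilon\le q$. This holds for $\epsilon=q$. By Taylor's formula, $Q(\xi_k)$ is an exponential polynomial up to $O((q\epsilon)^k)$. A linear recurrence forced by an exponential polynomial has an exponential polynomial solution. Subtracting it from $\xi_k$ leaves $\zeta_k$ with $\zeta_{k+1}=J\zeta_k+e_k$ and $e_k=O((q\epsilon)^k)$.

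Choose $\epsilon'\in(q\epsilon,\sqrt q\,\epsilon)$ that is not the modulus of an eigenvalue. On the generalized eigenspaces of modulus below $\epsilon'$ we have $\zeta_k=O(\epsilon'^k)$. On the others $J^{-k}\zeta_k$ has a limit $\zeta$, and
\[
\zeta_k-J^k\zeta=-\sum_{l\ge k}J^{k-l-1}e_l=O(\epsilon'^k).
\]
So $\epsilon$ can be replaced by $\epsilon'$, and by repetition it can be made arbitrarily small. The approximations are consistent, since an exponential polynomial that is $O(\epsilon^k)$ has no term with $|\lambda|>\epsilon$. Thus $\xi_k$ is expandable with positive exponents. Each $r_{kP+p}$ is an analytic function of $\xi_k$, so Taylor's formula finishes the proof.
\end{proof}

From here through Theorem~\ref{thm:quant} we fix a run whose edges settle. Its dichotomies are arbitrary, and in particular need not be periodic. Replacing $P$ by a multiple $dP$ preserves $\theta$, creates no new decay rate, and replaces $\Omega$ by its group of $d$-th powers. We may therefore assume that $\Omega$ is free abelian, with basis $\omega_1,\dots,\omega_e$.

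Call a set of positive integers \textbf{thin} if the largest proportion that it occupies in an interval of length $N$ tends to $0$ as $N\to\infty$. Finite sets and finite unions of thin sets are thin. Call a sequence \textbf{negligible} if it is $O(e^{-Ck})$ for every $C$.

\begin{lemma}\label{lem:thin}
The monomials $k^d\omega_1^{d_1k}\cdots\omega_e^{d_ek}$ are linearly independent, so $\mathcal T$ is an integral domain. If $u$ has a nonzero expansion with leading term $c(k)e^{-\gamma k}$, then $u(k)\sim c(k)e^{-\gamma k}$ and $\log|c(k)|=O(\log k)$ as $k\to\infty$ outside a thin set.
\end{lemma}

\begin{proof}
A nontrivial combination of monomials has the form $c(k)=k^d\big(f(\omega_1^k,\dots,\omega_e^k)+O(1/k)\big)$ for a nonzero Laurent polynomial $f$. We use Weyl's theorem in its uniform form \cite[Ch.~6]{Wal}: for multiplicatively independent $\omega_1,\dots,\omega_e$, the average of a continuous function on the torus over $N$ consecutive points $(\omega_1^k,\dots,\omega_e^k)$ tends to its Haar integral, uniformly in the starting point. The zero set of $f$ has measure zero, so $\{k:|c(k)|<1/k\}$ is thin. Both assertions follow.
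\end{proof}

In particular expansions are unique, and an expandable sequence that is negligible along a set that is not thin has expansion zero. Allowing the coefficients $c_\gamma$ to lie in the fraction field of $\mathcal T$ turns the formal sums $\sum c_\gamma e^{-\gamma k}$ into a field $\mathbb K$. The shift $k\mapsto k+1$ defines an automorphism $\sigma$ of $\mathbb K$. Taking expansions respects sums, products and shifts.

Let $G$ be the set of finite sums of exponents of the edges, including the empty sum $0$. It has finitely many elements below any bound.

\begin{definition}
A \textbf{word} of length $L$ is a list $W=(W_0,\dots,W_{LP-1})$ of vectors in $\{\pm1\}^n$. Its matrix $\Pi^W(k)$ has entries
\[
\Pi^W_{s,j}(k)=\prod_{t=0}^{sP-1}\frac1{1+W_{t,j}\,r_{kP+t}},\qquad 0\le s\le L,\quad j\in[n].
\]
Each entry is expandable with exponents in $G$, and its leading term is a positive constant $\pi^W_{s,j}$. We write $\Pi^W$ for the matrix of expansions, and call its rank over $\mathbb K$ the \textbf{rank} of $W$. The run \textbf{reads} the word $(\eta_{kP},\dots,\eta_{k'P-1})$ on the interval $[k,k']$, and $\rk[k,k']$ denotes the rank of this word.
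\end{definition}

If the run reads $W$ on $[k,k+L]$, then $\Pi^W(k)\,\vec w_{kP}=\mathbf 1$, since all later weight vectors sum to $1$. Row $0$ of $\Pi^W$ consists of ones. If $W'$ is a subword of $W$ that starts after $s$ periods, then
\begin{equation}\label{eq:sub}
\Pi^W_{s+s',j}=\Pi^W_{s,j}\cdot\sigma^s\Pi^{W'}_{s',j}.
\end{equation}
Hence the rank of an interval is at most that of any interval containing it.

These linear equations may not determine the weights. The next lemma replaces the weights by an extreme solution, which is determined by a bounded window and can be expanded. Fix an example $i$, and write $I(k)=-\log w_{kP,i}$.

\begin{lemma}\label{lem:window}
Let $b>0$ and $g=\max(G\cap[0,b])$. For every $L\ge1$ there is $D=D(L)$ such that, for each integer $s\ge D$, the following holds for all $k$ outside a thin set. If $I(k)\le bk$ and
\[
\rk[k,k+L]=\rk[k,k+s+L]=\rk[k+s,k+s+L],
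\]
then $I(k+s)-I(k)\le gs+D$.
\end{lemma}

\begin{proof}
\emph{The constant $D$.} For each word $W'$ of length $L$ and each independent set of columns of $\Pi^{W'}$, the system $\Pi^{W'}Y=\mathbf 1$ has at most one solution supported on those columns. Let $\mathcal F\subset\mathbb K$ be the finite set of nonzero entries of all these solutions.

Order the monomials of $\mathcal T$ lexicographically by $(d,d_1,\dots,d_e)$. For $c\ne0$ let $\|c\|$ be the modulus of the coefficient of its largest monomial. This is multiplicative, so it extends to fractions, and it is unchanged by the shift. Call a term of a series \emph{foreign} if its exponent is not in $G$. Let $M$ bound $\big|\log\|c\|\big|$ for the leading coefficients and the first foreign coefficients of the members of $\mathcal F$. Let $\delta>0$ be a lower bound for the nonzero differences between the first foreign exponent and the leading exponent of a member of $\mathcal F$. Take $D>\max(2M,4M/\delta)$.

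Fix $s\ge D$ and one of the finitely many words $W$ of length $s+L$. Let $K$ be the set of $k$ that satisfy the hypotheses and for which the run reads $W$ on $[k,k+s+L]$. We may assume that $K$ is not thin, and we prove the conclusion for all large $k\in K$. Write $\Pi=\Pi^W$.

\emph{An extreme solution.} Choose a minimal $B\subseteq[n]$ with the following property: for $k$ in some set $K'\subseteq K$ that is not thin, there are vectors $v(k)\ge0$ supported on $B$ such that $v_i(k)\ge e^{-bk}$ and $\Pi(k)v(k)-\mathbf 1$ is negligible. The weights $\vec w_{kP}$ show that $[n]$ has this property. By row $0$, the vectors $v(k)$ are bounded. We discard thin subsets of $K'$ as needed.

The columns of $\Pi$ in $B$ are independent over $\mathbb K$. Otherwise, take a largest minor in these columns with nonzero expansion, and adjoin one more column from $B$. The cofactors give real vectors $z(k)$, supported on $B$, with $\Pi(k)z(k)$ negligible. By Lemma~\ref{lem:thin} this remains true after rescaling to $\|z(k)\|_\infty=1$. Choose the sign so that $z_i(k)\ge0$. The entries of $z(k)$ have negligible sum, so one of them is at most $-1/(2n)$. Adding a bounded nonnegative multiple of $z(k)$ to $v(k)$ therefore makes some coordinate in $B$ vanish, keeps the vector nonnegative, and does not decrease $v_i(k)$. On a subset of $K'$ that is not thin the same coordinate vanishes, contradicting minimality.

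Cramer's rule now expresses $v_j(k)$, for $j\in B$, as a quotient of two minors of $\Pi(k)$ up to a negligible error. Let $Y_j\in\mathbb K$ be the quotient of their expansions, and put $Y_j=0$ for $j\notin B$. Clearing the denominator and applying Lemma~\ref{lem:thin} gives $\Pi Y=\mathbf 1$ in $\mathbb K$. For $j\in B$ we have $Y_j\ne0$, since otherwise $v_j(k)$ would be negligible and $j$ could be removed from $B$. If $c_je^{-\gamma_jk}$ is the leading term of $Y_j$, then along $K'$
\begin{equation}\label{eq:lead}
0<v_j(k)\sim c_j(k)e^{-\gamma_jk},\qquad \log|c_j(k)|=O(\log k).
\end{equation}
In particular $\gamma_i\le b$.

\emph{Comparing the two ends of the word.} Let $W'$ and $W''$ be the first and last subwords of $W$ of length $L$. By the rank hypothesis, rows $0,\dots,L$ span the row space of $\Pi$, and so do rows $s,\dots,s+L$. By \eqref{eq:sub}, the columns in $B$ are thus independent in both $\Pi^{W'}$ and $\Pi^{W''}$. Define $Y''$ by
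\begin{equation}\label{eq:ends}
\sigma^sY''_j=\Pi_{s,j}Y_j.
\end{equation}
Then $\Pi^{W'}Y=\Pi^{W''}Y''=\mathbf 1$, so $Y_j,Y''_j\in\mathcal F$ for all $j\in B$. If $c''_j$ is the leading coefficient of $Y''_j$, then \eqref{eq:ends} gives $e^{-\gamma_js}\|c''_j\|=\pi^W_{s,j}\|c_j\|$. Hence
\begin{equation}\label{eq:rate}
|\gamma_js+\log\pi^W_{s,j}|\le2M.
\end{equation}

Suppose that $Y_j$ has a foreign term, and let $\gamma'_j$ be its first foreign exponent. The exponents of $\Pi_{s,j}$ lie in $G$, which is closed under addition. So the first foreign term of $\Pi_{s,j}Y_j$ is $\pi^W_{s,j}$ times that of $Y_j$. Comparing first foreign terms in \eqref{eq:ends} gives \eqref{eq:rate} with $\gamma_j'$ in place of $\gamma_j$. Thus $\gamma'_j-\gamma_j\le4M/s<\delta$, which forces $\gamma'_j=\gamma_j$. We conclude that if $Y_j$ has any foreign term, then its leading term is foreign.

\emph{Positivity.} Suppose that some $Y_j$ has a foreign term, and let $\gamma$ be the least foreign exponent among all the $Y_j$. It occurs only in leading terms. Since $\sum_jY_j=1$ and $\gamma\ne0$, we get $\sum_{j\in B:\gamma_j=\gamma}c_j=0$, which contradicts \eqref{eq:lead}. Hence there are no foreign terms, so $\gamma_i\in G$ and $\gamma_i\le g$. For $k\in K$, \eqref{eq:rate} now gives
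\[
I(k+s)-I(k)=-\log\Pi_{s,i}(k)\le gs+2M+o(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:quant}
Consider any run of AdaBoost, on any training set, whose edges settle. Then every normalized margin converges. For each example $i$ there are decay rates $\kappa_1,\dots,\kappa_l$ of the edges, with repetitions allowed, such that
\[
\lim_{t\to\infty}\nmar_{t,i}=\theta+\kappa_1+\dots+\kappa_l.
\]
The support vectors are the examples with $l=0$.
\end{theorem}

\begin{proof}
Let $C\ge1$ bound $|I(k+1)-I(k)|$. Put $\ell=\liminf I(k)/k\ge0$ and $g=\max(G\cap[0,\ell])$. Choose $b>b'>\ell$ such that $G\cap(g,b]$ is empty. Let $\epsilon>0$ satisfy $g+3C\epsilon\le b'$.

We meet the rank hypothesis of Lemma~\ref{lem:window} by the standard device of pigeonholing over scales. Fix an integer $J\ge n/\epsilon$ and integers $L_0=1,L_1,\dots,L_J$, each dividing the next, with $L_j+D(L_j)\le\epsilon L_{j+1}$. Let $T$ be the union of the exceptional sets of the lemma for $L=L_j$ and $D(L_j)\le s\le L_{j+1}$, over all $j<J$. It is thin. Choose a multiple $N$ of $L_J$ such that any $N$ consecutive integers include at most $\epsilon N/L_J$ members of $T$. We claim that
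\begin{equation}\label{eq:drift}
I(k')\le bk'\ \text{ for all }k'\in[k,k+N]\quad\Longrightarrow\quad I(k+N)-I(k)\le(g+3C\epsilon)N.
\end{equation}

For each $j$, cut $[k,k+N]$ into consecutive intervals of length $L_j$. Their mean rank lies in $[1,n]$ and is nondecreasing in $j$. So for some $j<J$ it rises by at most $\epsilon$ from scale $L_j$ to scale $L_{j+1}$. Call the intervals at these two scales children and parents. Call a child good if it has the rank of its parent and its left endpoint is not in $T$. Ranks are integers, so the children that are not good have total length at most $2\epsilon N$.

In a parent with a good child, let $k_1\le k_2$ be the left endpoints of the first and last good children. The interval $[k_1,k_2+L_j]$ has the same rank as these children. If $k_2-k_1\ge D(L_j)$, the lemma gives $I(k_2)-I(k_1)\le gL_{j+1}+D(L_j)$. Otherwise this increment is at most $CD(L_j)$. The rest of the parent consists of one good child and children that are not good. Hence the increment of $I$ over any parent is at most $(g+C\epsilon)L_{j+1}$ plus $C$ times the total length of its children that are not good. Summing over the parents proves \eqref{eq:drift}.

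There is $k$ with $I(k)\le b'k$ and $CN\le(b-b')k$. For such a $k$ the hypothesis of \eqref{eq:drift} holds, and its conclusion shows that $k+N$ has the same two properties. By iteration, $\limsup I(k)/k\le g+3C\epsilon$. Since $\epsilon$ was arbitrarily small and $g\le\ell$, we have $I(k)/k\to g$.

Finally $A_{kP-1}=ak+O(1)$, and both $A_t$ and $\mar_{t,i}$ change by a bounded amount in one period. Dividing \eqref{eq:info} by $A_t$ gives $\nmar_{t,i}\to\theta+g/a$, and $g/a$ is a finite sum of decay rates. Some weight is at least $1/n$ at each iteration, so $g=0$ for at least one example.
\end{proof}

Normalized margins are at most $1$. So a settling loss curve confines the limiting margins to one finite set, common to all training sets of all sizes that produce it. Moreover, every example that is not a support vector clears the minimum margin by at least the slowest decay rate. That an easy example can supply a slow mode of convergence is used by Wang \cite{Wang}. The theorem shows that every limiting margin is accounted for by modes visible in the edges.

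For an illustration, let $\Phi_1=\Phi_2=1,\Phi_3=2,\dots$ be the Fibonacci numbers and let $\varphi$ be the golden ratio. The three-example cycle of \cite{RDS} has the edge recursion $r\mapsto1/(1+r)$ (see also \cite{Sn2}), which is solved by $\Phi_{k+1}/\Phi_{k+2}$. By Binet's formula this ratio is a power series in $(-\varphi^{-2})^k$. If the edges eventually run through these ratios, each repeated $m$ times, then $a=\frac32m\log\varphi$ for the period $P=m$, and all limiting margins lie in
\begin{equation}\label{eq:grid}
\Big\{\frac13+\frac{4l}{3m}:\ l=0,1,2,\dots\Big\}.
\end{equation}
For $m=1$ only the value $1/3$ is possible, so the loss curve proves that every example is a support vector. We now show that for larger $m$ it can leave the margin distribution undetermined.

\medskip
Fix $m=4N$ with $N\ge1$. We use $3m$ hypotheses $(j,c)$, arranged in three groups $j\in\mathbb Z/3\mathbb Z$ with $1\le c\le m$. An example is described by its \textbf{error set} $E$, the set of hypotheses that misclassify it. Give each hypothesis $h$ a variable $X_h$, and put $X^E=\prod_{h\in E}X_h$. A multiaffine polynomial $\cP=\sum_Ep_EX^E$ with nonnegative coefficients, together with a positive vector $X$, assigns weight $p_EX^E/\cP(X)$ to the error set $E$. The error of $h$ is then
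\[
\operatorname{err}_h=X_h\,\partial_h\cP(X)/\cP(X).
\]
An AdaBoost iteration with $h$ multiplies $X_h$ by $(1-\operatorname{err}_h)/\operatorname{err}_h$ and changes nothing else.

\begin{definition}
For $0\le c\le m$, let $\Xi_{j,c}(u,v)$ be the point at which the first $c$ variables of group $j$ equal $v+u$, the other variables of group $j$ equal $v-u$, those of group $j+1$ equal $u$, and those of group $j+2$ equal $v$. \textbf{Sweep} $k$ visits the points $\Xi_{k,c}(\Phi_{k+1},\Phi_{k+2})$ for $c=0,\dots,m$, and ends where sweep $k+1$ begins. The sweeps $k\ge1$ form the \textbf{Fibonacci path}. At $\Xi_{j,c}$ with $c<m$, the \textbf{scheduled} hypothesis is $(j,c+1)$.
\end{definition}

Consecutive points of the path differ only in the scheduled variable. So two multiaffine polynomials that agree on the path also have the same derivative in the scheduled variable at each of its points. On the path, Cassini's identity reads
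\begin{equation}\label{eq:cassini}
\Delta^2=1,\qquad\text{where }\Delta=v^2-uv-u^2.
\end{equation}

Let $\mathcal M$ be the space of homogeneous multiaffine polynomials of degree $m$ with rational coefficients. For a form $p(z_0,z_1,z_2)$ of degree at most $m$, its polarization $\widehat p$ is obtained by replacing each power $z_j^d$ by the average of the products of $d$ distinct variables of group $j$. It is multiaffine, and it equals $p$ wherever the variables are constant on each group.

\begin{lemma}\label{lem:interp}
Let $R$ be a homogeneous multiaffine polynomial of degree $m-4l$, possibly zero, and let $p$ be a form of degree $m$, both with rational coefficients. Suppose that $\widehat p(\Xi_{j,0})=\Delta^{2l}R(\Xi_{j,0})$ identically in $u,v$ for each $j$. Then $R$ agrees on the path with a member of $\mathcal M$ of the form
\[
\widehat p+\sum_j\sum_{c=1}^{m-1}(X_{j,c}-X_{j,c+1})R_{j,c}.
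\]
\end{lemma}

\begin{proof}
The expression $\Delta^{2l}R(\Xi_{j,c})-\widehat p(\Xi_{j,c})$ is a form of degree $m$ in $u,v$. It vanishes at $u=0$, where $\Xi_{j,c}=\Xi_{j,0}$. So it equals $2u\,b_{j,c}(u,v)$ for a form $b_{j,c}$ of degree $m-1$. Let $R_{j,c}$ be the polarization of $b_{j,c}(z_{j+1},z_{j+2})$, which involves no variable of group $j$. The factor $X_{j,c}-X_{j,c+1}$ equals $2u$ at $\Xi_{j,c}$ and vanishes at every other $\Xi_{j',c'}$. Hence the displayed polynomial equals $\Delta^{2l}R$ at every $\Xi_{j,c}$ with $c<m$, and \eqref{eq:cassini} applies.
\end{proof}

The next proposition says that the weight of an easy example can be cancelled exactly, at all iterations, by a signed combination of harder ones.

\begin{proposition}\label{prop:hide}
Let $\mathcal E$ be the family of error sets of size $0,4,8,\dots,m$. For each $E\in\mathcal E$ there is $Q_E\in\mathcal M$ that equals $X^E$ on the path.
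\end{proposition}

\begin{proof}
Consider the cyclically symmetric quartic
\[
q=\sum_jz_j^2z_{j+1}^2-\sum_jz_j^2z_{j+1}z_{j+2}+\sum_jz_j^3z_{j+1}-\sum_jz_jz_{j+1}^3.
\]
At $(z,u,z+u)$, the coefficients of $z^4,z^3u,z^2u^2,zu^3,u^4$ in the four sums combine as
\[
(1,2,3,2,1)-(0,2,4,2,0)+(1,4,3,2,1)-(1,2,3,4,1)=(1,2,-1,-2,1).
\]
These are the coefficients of $(z^2+zu-u^2)^2$, so $q(v-u,u,v)=\Delta^2$. If $E$ has $d_j$ members in group $j$ and $|E|=m-4l$, apply Lemma~\ref{lem:interp} to $R=X^E$ and $p=z_0^{d_0}z_1^{d_1}z_2^{d_2}q^l$.
\end{proof}

It remains to make Optimal AdaBoost follow the path. Let $\cP_0$ be the polarization of $(z_0+z_1+z_2)^m$. This is a symmetrized product of $m$ copies of the three-example instance; products of instances also underlie \cite{Wang}. When groups $j+1$ and $j+2$ have constant values $u$ and $v$, we have $\cP_0=\prod_{b=1}^m(X_{j,b}+u+v)$. So at $\Xi_{j,c}$ the errors are
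\begin{equation}\label{eq:errors}
\begin{aligned}
&\operatorname{err}_{j,b}=\tfrac12\quad(b\le c),&\qquad&\operatorname{err}_{j,b}=\frac{v-u}{2v}\quad(b>c),\\
&\operatorname{err}_{j+1,b}=\frac cm\cdot\frac u{2(u+v)}+\frac{m-c}m\cdot\frac u{2v},&&\operatorname{err}_{j+2,b}=\frac vu\operatorname{err}_{j+1,b}.
\end{aligned}
\end{equation}
The scheduled hypothesis has edge $u/v$, and its update raises its variable from $v-u$ to $v+u$, as the path requires. However, it is tied with the later members of its group. We break these ties without changing the edges. Write $\Xi^*_{j,c}=\Xi_{j,c}(1,\varphi)$ for the limit points of the rescaled path.

\begin{lemma}\label{lem:ties}
There is $\cP_1\in\mathcal M$ that agrees with $\cP_0$ on the path, has a positive coefficient on every set of size $m$, and has the following property. At each $\Xi^*_{j,c}$ with $c<m$, the scheduled hypothesis has error $1/(2\varphi^2)=0.190\ldots$, and every other error lies strictly between this number and $3/5$.
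\end{lemma}

\begin{proof}
By \eqref{eq:errors}, $\cP_0$ has all these properties except for the errors of $(j,b)$ with $b\ge c+2$. It suffices to find $U\in\mathcal M$ that vanishes on the path and satisfies
\begin{equation}\label{eq:signs}
\partial_{j,b}U(\Xi^*_{j,c})>0\qquad\text{for all $j$, $c\ge0$ and }c+2\le b\le m.
\end{equation}
Then $\cP_1$ is $\cP_0$ plus a small positive rational multiple of $U$.

Start with the polynomial $U$ given by Lemma~\ref{lem:interp} for $R=0$ and
\[
p=(z_0+z_1+z_2)^{m-3}\prod_j(z_j+z_{j+1}-z_{j+2}).
\]
It equals $p$ wherever the variables are constant on each group. Therefore
\[
\sum_{b=1}^m\partial_{j,b}U(\Xi_{j,0})=\frac{\partial p}{\partial z_j}=4u(v-u)(2v)^{m-3},
\]
which is positive at $(1,\varphi)$. The term $b=1$ is zero there, because $U$ vanishes on the path.

Put $H_j=\prod_{d=3}^mX_{j+2,d}$. For $2\le b<m$ the polynomial
\[
(X_{j,b}-X_{j,b+1})(X_{j+1,1}+X_{j+2,1}-X_{j,1})H_j\in\mathcal M
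\]
vanishes on the path, since its first factor is nonzero only at $\Xi_{j,b}$, where its second factor vanishes. Among the derivatives in \eqref{eq:signs} with $c=0$, it adds $2\varphi^{m-2}$ to that of $(j,b)$, subtracts the same amount from that of $(j,b+1)$, and changes no other. By adding rational multiples of these polynomials we spread the positive sum over all $b\ge2$. This gives \eqref{eq:signs} for $c=0$.

For $c\ge1$ and $b\ge c+2$ consider
\[
(X_{j,c}-X_{j,c+1})(X_{j,b}+X_{j+1,1}-X_{j+2,1})H_j\in\mathcal M.
\]
It too vanishes on the path, and it adds $2\varphi^{m-2}$ to $\partial_{j,b}U(\Xi^*_{j,c})$. It changes no other derivative in \eqref{eq:signs}. Indeed, at $\Xi^*_{j,c}$ its other derivatives in group $j$ vanish. At any other $\Xi^*_{j',c'}$ its gradient is supported on $(j,c)$ and $(j,c+1)$. These occur in \eqref{eq:signs} only if $j'=j$ and $c'<c$, and then both linear factors vanish. Adding large multiples of these polynomials completes the construction of $U$.
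\end{proof}

\begin{proposition}\label{prop:core}
There are $k_0$ and $\delta_0>0$ with the following property. For every rational $\delta\in(0,\delta_0)$ and every rational probability distribution $\nu$ on $\mathcal E$, there is a rational probability distribution $\nu'$ on the sets of size $m$ such that:
\begin{enumerate}
\item[(i)] Under $\nu'$ every hypothesis has error in $(1/6,2/3)$.
\item[(ii)] Started from the weights $\delta\nu+(1-\delta)\nu'$, Optimal AdaBoost follows the path from sweep $k_0$ without ties, with edge $\Phi_{k+1}/\Phi_{k+2}$ throughout sweep $k$. The selected error is always below $1/5$, and all errors are below $2/3$.
\item[(iii)] The examples that carry the term $\delta\nu$ always have total weight below $1/100$.
\end{enumerate}
\end{proposition}

\begin{proof}
Errors under $\cP_1$ are unchanged by rescaling $X$. By Lemma~\ref{lem:ties} and continuity, choose $k_0$ so that from sweep $k_0$ on they all lie in $[0.18,0.6]$, and the scheduled error is below $0.195$ and is the least by a fixed positive gap. Let $X^0$ be the first point of sweep $k_0$, and put
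\[
\cP_\nu=\delta\sum_{E}\nu_E\frac{X^E}{(X^0)^E}+\bigg(\frac{\cP_1}{\cP_1(X^0)}-\delta\sum_E\nu_E\frac{Q_E}{(X^0)^E}\bigg).
\]
The bracket belongs to $\mathcal M$, takes the value $1-\delta$ at $X^0$, and has positive coefficients when $\delta$ is small. So $\cP_\nu$ and $X^0$ define weights of the form $\delta\nu+(1-\delta)\nu'$.

During sweep $k$ all coordinates lie in $[\Phi_k,5\Phi_k]$. Hence every monomial of degree at most $m$ is bounded on the path by a constant times $\cP_1$. It follows that the errors under $\cP_\nu$ and $\cP_1$ differ by $O(\delta)$, and that the first term of $\cP_\nu$ carries weight $O(\delta)$. These bounds are uniform in $\nu$ and along the path. For small $\delta_0$ they give (i), (iii) and the inequalities in (ii), with the scheduled hypothesis as the unique minimizer.

By Proposition~\ref{prop:hide}, $\cP_\nu$ is a constant multiple of $\cP_0$ on the path. So the scheduled error is exactly $(v-u)/(2v)$, and each update moves to the next point of the path.
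\end{proof}

The examples drawn from $\nu$ have little weight. A few preliminary iterations will let them make up almost all of the training set. The \textbf{decision stumps} on $\{\pm1\}^d$ are the coordinate functions, their negations and the two constants.

\begin{theorem}\label{thm:iso}
Let $N\ge1$ and $\epsilon>0$. There are a dimension $d$, a number $\epsilon'\in(0,\epsilon)$, decision stumps $(h_t)_{t\ge0}$ on $\{\pm1\}^d$ and edges $(r_t)_{t\ge0}$ with the following property. For every rational probability distribution $\lambda$ on
\[
\Big\{\frac13+\frac{2l}{3N}:\ l=0,1,\dots,N\Big\}
\]
there is a training set such that:
\begin{enumerate}
\item[(a)] Optimal AdaBoost over all decision stumps, started from uniform weights, selects $h_t$ as the unique maximizer, with edge $r_t$, at every iteration $t$.
\item[(b)] The limiting margin distribution is $(1-\epsilon')\lambda$ plus an atom of mass $\epsilon'$ at $1/3$.
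\end{enumerate}
In particular, all these training sets give the same combined classifier $F_t$ for every $t$.
\end{theorem}

\begin{proof}
Fix $K\ge4$ with $2^{-K}<\delta_0$, and add hypotheses $h'_1,\dots,h'_K$ to the $3m$ hypotheses above. Divide the examples into classes $S_0,S_1,\dots,S_K,S_*$, where $h'_l$ errs exactly on $S_l\cup S_*$. For a small rational $\tau>0$, give the classes the unnormalized masses
\[
S_0:\ 1,\qquad S_l:\ l\tau\quad(1\le l\le K),\qquad S_*:\ K!\,2^{-(K-1)(K-2)/2}\,\tau^K.
\]
We first compute the effect of selecting $h'_1,\dots,h'_K$ in order. Each update leaves the correctly classified mass fixed and scales the misclassified mass up to equal it. By induction on $l$, as $\tau\to0$ the masses just before $h'_l$ is selected are
\[
S_0:\ 1,\qquad S_b:\ 2^{b-1}+o(1)\quad(1\le b<l),\qquad S_b:\ b\tau\quad(b\ge l),
\]
and the mass of $S_*$ has been multiplied by $(1+o(1))\prod_{b=1}^{l-1}2^{b-1}/(b\tau)$. So the mass of $S_*$ is $O(\tau^2)$ if $l<K$, and is $(1+o(1))K\tau$ if $l=K$. After the last update, the normalized weights of $S_K$ and $S_*$ each tend to $1/4$. The weight of $S_b$ tends to $2^{b-1-K}\le1/4$ for $1\le b<K$, and the weight $\delta$ of $S_0$ tends to $2^{-K}$. The number $\delta$ is rational, depends only on $K$ and $\tau$, and is below $\delta_0$ for small $\tau$.

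Given $\lambda$, choose a rational distribution $\nu$ on $\mathcal E$ under which $1-2|E|/(3m)$ has distribution $\lambda$. Let $\nu'$ come from Proposition~\ref{prop:core}. Distribute the error sets for the original $3m$ hypotheses according to $\nu$ in $S_0$, and according to $\nu'$ in each other class. Identify the $d=3m+K$ hypotheses with the coordinates of $\{\pm1\}^d$. Every pattern of mistakes is realized by two examples $(x,+1)$ and $(-x,-1)$, which we use equally often, so the constant stumps always have edge $0$. All masses are rational, so repeating examples turns them into uniform weights on a finite training set.

We check that $h'_l$ is the unique optimal choice at its turn, for $\tau$ small independently of $\lambda$. It misclassifies mass $O(\tau)$, and mass $\tau+O(\tau^2)$ when $l=1$. Each $h'_b$ with $b>l$ misclassifies more. Each $h'_b$ with $b<l$, and each $-h'_b$, misclassifies mass at least $1-o(1)$. By Proposition~\ref{prop:core}(i), each original hypothesis and its negation misclassify at least $1/6$ of the mass outside $S_0$. That mass is at least $10\tau$ when $l=1$, and at least $1-o(1)$ when $l>1$.

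After these $K$ iterations, the error sets for the original hypotheses have distribution $\delta\nu+(1-\delta)\nu'$. Proposition~\ref{prop:core}(ii) describes the rest of the run, provided that no $\pm h'_l$ competes. The classes other than $S_0$ share one distribution of error sets, so their relative weights never change again. By (iii) their total weight stays above $0.99$. For small $\tau$ the error of each $h'_l$ therefore stays in $(0.24,0.51)$. The negations of the original hypotheses have error above $1/3$, while the scheduled error is below $1/5$. This proves (a).

The original hypotheses are used in rotation, and $\alpha_t\to\frac32\log\varphi$. So each of them receives a limiting share $1/(3m)$ of $A_t$, and an example with error set $E$ has limiting margin $1-2|E|/(3m)$. This equals $1/3$ outside $S_0$ and has distribution $\lambda$ on $S_0$. The proportion $\epsilon'$ of examples outside $S_0$ is $O(\tau)$, which proves (b).
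\end{proof}

For large $N$ and small $\epsilon$, the distributions in (b) approximate every distribution on $[1/3,1]$ in the Wasserstein distance. Taking $\lambda$ concentrated at $1/3$ gives a training set in which every example is a support vector. Taking $\lambda$ concentrated at $1$ gives one in which more than a fraction $1-\epsilon$ of the examples have limiting margin $1$. By repeating examples, the two can be given the same size $n$.

\section{Discussion}

For settling edges, the two theorems answer our question from both sides. The edges force the margins to converge and list the finitely many values that the limits may take. They need not reveal which of these values occur, even when the whole sequence of classifiers is known as well. The grid in Theorem~\ref{thm:iso} cannot be replaced by an interval: by \eqref{eq:grid}, every training set with those edges has its margins on a grid of mesh $1/(3N)$, and we reach every second point of it.

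The known bounds on margins in terms of edges \cite{SFBL,RW,RSD} control the bottom of the limiting distribution. Theorem~\ref{thm:iso} shows that, in general, no function of $n$ and the edges can recover the limiting mean margin, the margin variance or the proportion of support vectors. It is also related to data forging \cite{Thudi}, where different data are made to reproduce a training trajectory. Here the agreement is exact for infinitely many iterations on a fixed training set.

Several questions remain. Theorem~\ref{thm:quant} concerns the training examples and makes no claim about the classifier at other points, or about edges that do not settle. Theorem~\ref{thm:iso} is tied to the minimum margin $1/3$, and it uses large training sets built on an exact algebraic identity. We do not know whether the same ambiguity occurs near every value of the minimum margin, or whether the loss curve of a typical training set determines its margin values.

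\end{document}
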